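# Background Traffic Deanonymizes Batched Bitcoin Diffusion on Regular Trees and Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Theoretical studies of Bitcoin's diffusion protocol give every transaction its own random delays. The reference implementation attaches the randomness to links instead: when a link's timer fires, the queued transactions leave together. A single transaction spreads identically under the two rules, but batching leaks its source to an adversary who compares transactions.

We analyze an idealized model in which each directed link has an independent Poisson timer and sends its whole queue instantly. The adversary is passive, knows the graph, and holds $\theta\ge1$ connections to each server. On the infinite $d$-regular tree, $d\ge5$, any positive rate of unrelated traffic lets it find the source with probability at least $1-3/(d-4)$. For $\theta\le d$, the order $1/d$ of this error is optimal. The same bound holds asymptotically on random $d$-regular graphs whenever the network-wide transaction rate $R$ diverges, however slowly.

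We also locate, up to logarithmic factors, the traffic rate at which anonymity fails. Consider random regular graphs whose size and then degree tend to infinity, with $\theta=o(d)$. The optimal probability of detection tends to $1-\log2\approx0.307$ if $R\theta=o(d^2/\log d)$, and to $1$ if $R\theta\ge d^2\log^{16}d$.

## 1. Introduction

An attacker who learns which server first broadcast a Bitcoin transaction can attach an IP address to a pseudonym. Practical attacks do this by connecting to many servers and recording when each one announces the transaction [2, 3].

Fanti and Viswanath [1] formalized this attacker as the *eavesdropper adversary*. They asked how much protection is offered by *diffusion*, the protocol with exponential delays that Bitcoin adopted in 2015. On $d$-regular trees they found an estimator whose guaranteed accuracy approaches $1-\log2$ for large $d$. This guarantee still leaves the adversary wrong more often than right.

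**Batching in the Bitcoin P2P network.** The analysis in [1] follows one message. This loses nothing if different messages have independent delays, but in Bitcoin Core they do not. A server keeps a queue for each peer and announces the queued transactions when a random timer fires [4, 5]. Because the timer is memoryless, each transaction by itself is a diffusion. However, all transactions run on the same timers, so every other transaction in flight measures the randomness that was supposed to hide the source.

Batching is usually regarded as a privacy aid. Batches are sorted to conceal arrival order [4], and a server's own transaction is expected to blend in with the rest of its batch [6]. We show that the membership of batches is itself enough to expose the source.

### 1.1 Problem and Contributions

We ask how well a passive eavesdropper can locate the source of one transaction when it also hears everyone else's. Our contributions are as follows (Table 1).

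**(1) Modeling.** We keep the adversary of [1], share the link timers among transactions, and add background transactions created independently throughout the network.

**(2) Analysis of Regular Trees.** For $d\ge5$ and any positive background rate, a simple elimination rule produces a list that always contains the source. On average the list has fewer than $6/(d-4)$ other nodes. For $d=16$ and $\theta=1$, this gives a probability of detection of at least $0.75$, where the estimators of [1] guarantee about $0.3$.

**(3) Analysis of Random Regular Graphs.** On large random regular graphs, the total traffic that the attack needs does not grow with the number of servers. For large $d$ and $\theta=o(d)$, it is $d^2/\theta$ up to logarithmic factors. Above this level, an efficient estimator is almost always right. Below it, no estimator improves asymptotically on $1-\log2$, and this converse holds on every regular graph with spectral gap at least $d/2$.

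| Network | Background traffic | Optimal probability of detection |
|---|---|---|
| Tree | none | $\ge C_d$, where $C_d\to1-\log2$ [1] |
| Tree, $d\ge5$ | any positive rate | $\ge1-\frac3{d-4}$ (Thm. 3.1) |
| Random regular, $d\ge5$, $n\to\infty$ | $R\to\infty$ | $\ge1-\frac3{d-4}-o(1)$ (Thm. 4.2) |
| Random regular, $n\to\infty$ then $d\to\infty$, $\theta=o(d)$ | $R\theta\ge d^2\log^{16}d$ | $\to1$ (Thm. 4.3) |
| Same | $R\theta=o(d^2/\log d)$ | $\to1-\log2$ (Thm. 4.4) |

*Table 1: Summary of results for the model of Section 2.*

**Paper Structure.** Section 2 defines the model. Sections 3 and 4 treat trees and random regular graphs. Section 5 discusses limitations and open problems, Section 6 reviews related work, and Section 7 concludes. Proofs are in Appendix A.

## 2. Model and Problem Statement

### 2.1 Network Model

The servers form a connected $d$-regular graph $G(V,E)$ with $d\ge3$. We mainly consider the infinite tree and the uniformly random $d$-regular graph $G_n$ on $n$ nodes. Throughout, $\alpha=d-2$ and logarithms are natural.

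The *hull* of a set of nodes is the union of the shortest paths between its members, including the members themselves. On a tree, the *branches* of a node $x$ are the components of $G-x$.

### 2.2 Spreading Protocol

In **batched diffusion**, each directed link $u\to v$ carries an independent rate-one Poisson process on $\mathbb R$, whose points are called *flushes*. At a flush, $v$ learns every transaction that $u$ knows.

A *point* is a pair (node, time). We write $(u,s)\preceq(v,t)$ if $s\le t$ and some sequence of flushes at increasing times in $[s,t]$, possibly empty, leads from $u$ to $v$. A transaction created at the point $z$ is known at $z'$ exactly when $z\preceq z'$.

The *target* transaction is created at $(v^*,0)$ and reaches node $v$ at time $X_v$. Each node also creates *background* transactions according to an independent Poisson process of rate $\rho$ on $\mathbb R$. On a finite graph, $v^*$ is uniform and $R=\rho n$ is the total transaction rate.

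### 2.3 Adversarial Model

The eavesdropper has $\theta\ge1$ links to each server. Hence each node *reports* everything it knows at the points of an independent Poisson process of rate $\theta$. Let $\tau_v$ be the first time that $v$ reports the target, and let $\tau_v^i$ be the first time that it reports background transaction $i$.

The adversary sees all these timestamps. As in [1], it knows $G$ and the time at which the target was created. It sends nothing, and it is not told the origin of any background transaction. When $\rho=0$, this is exactly the diffusion model of [1].

### 2.4 Problem Statement

Let $P^*$ be the optimal (maximum-likelihood) probability of detection, that is, the supremum of $\mathbb P(\hat v=v^*)$ over estimators $\hat v$. On the infinite tree, estimators must commute with automorphisms, so that node labels carry no information. On $G_n$ we also average over the graph.

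The adversary may discard background transactions at random, so $P^*$ is nondecreasing in the traffic rate. Our problem is to determine how far it rises, and at what rate it does so.

## 3. Analysis of Regular Trees

We say that transaction $i$ *leads* at $u$ if $\tau_u^i<\tau_u$, and *trails* at $u$ if $\tau_u^i>\tau_u$.

If $i$ trails anywhere, the source did not know $i$ at time $0$. Every batch that later carries $i$ out of the source then leaves its recipient with the target too. So $i$ can lead in only one branch of the source. This suggests the following estimator.

> **Protocol 1 (Crossing estimator).** For each background transaction $i$ that trails at some node, eliminate the hull of the nodes at which $i$ leads. Output a uniformly random surviving node.

**Theorem 3.1.** *Consider batched diffusion on the infinite $d$-regular tree, with $d\ge5$, $\theta\ge1$ and $\rho>0$. The source always survives Protocol 1, and the expected number of other survivors is less than $6/(d-4)$. Moreover,*
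$$1-\frac3{d-4}\;\le\;P^*\;\le\;1-\frac{d}{4(d+\theta)^2}.$$
*The upper bound also holds on every finite $d$-regular graph, at every traffic rate.*

(Proof in Section A.2)

A neighbor of the source typically has a time window of constant length in which it does not yet know the target, and in which anything it learns reaches the source too late to keep up with the target. It receives and sends order $d$ batches during this window. One incoming batch followed by one outgoing batch normally eliminates it. The main work is to show that the resulting head start lasts until the adversary sees it.

**Implications.** The bounds do not depend on $\rho$, and for $\theta\le d$ they give $P^*=1-\Theta(1/d)$. With more connections, the adversary does not even need the graph.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\beta=\min(\theta,d-2)$ and suppose $\beta^2\ge2d$. Modify Protocol 1 to eliminate only the nodes at which $i$ leads, without taking hulls. The resulting estimator does not use $G$, and it succeeds with probability $1-O(d/\beta^2)$.*

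(Proof in Section A.2)

For $\sqrt d\ll\theta\ll d$, this probability tends to one. In the same range, the accuracy of the graph-independent first-timestamp estimator tends to zero [1, Theorem 4.1].

## 4. Analysis of Random Regular Graphs

When $R$ is fixed and $n$ is large, background transactions are created far from the source. They enter its neighborhood along many routes at once, so Protocol 1 is no longer valid. We first describe this traffic, and then give two attacks and a converse.

### 4.1 Background Traffic near the Source

Take $m+1$ disjoint infinite $d$-regular trees with independent flushes and reports. One is rooted at $v^*$. The others are rooted at *reference nodes* $o_1,\dots,o_m$, which on $G_n$ will be chosen independently and uniformly.

For a finite nonempty set $Z$ of points, define
$$B_Z(s)=\{x:(x,-s)\preceq z\text{ for some }z\in Z\},\qquad M(Z)=\lim_{s\to\infty}e^{-\alpha s}|B_Z(s)|.$$
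As $s$ increases, $B_Z(s)$ grows as a diffusion, and it is eventually connected within each tree that it meets. A subtree with $k$ nodes grows at rate $\alpha k+2$. The martingale limit for linear birth processes therefore shows that the *mass* $M(Z)$ exists and is positive. For a single point,
$$e^{-\alpha t}M(v,t)\sim\mathrm{Gamma}(d/\alpha,1).\tag{1}$$

Fix a finite family $\mathcal Z$ of points. The *pattern* of a point $y$ is $\{z\in\mathcal Z:y\preceq z\}$. For nonempty $P\subseteq\mathcal Z$, let
$$\mu(P)=\lim_{s\to\infty}e^{-\alpha s}\,\#\{x:(x,-s)\text{ has pattern }P\}.$$
These limits exist by inclusion–exclusion. Writing $C(Z)$ for the set of patterns that meet $Z$, we have $\mu(C(Z))=M(Z)$.

In the **limit model**, background transactions are indexed by a Poisson process of values $\xi>0$ with intensity $(R/\alpha)\,d\xi/\xi$. Transaction $\xi$ receives a Poisson collection of patterns with intensity $\xi\mu$, which we call its *seeds*. It is known on the union of its seeds. Informally, $\xi$ measures how widespread the transaction is, and each seed is one route by which it arrives. Adding points to $\mathcal Z$ does not change the law of what is known at the original points.

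**Proposition 4.1.** *Fix $d\ge3$, $\theta$, $R$, $m$, a radius $r$ and a time $t>0$. For each node within distance $r$ of a root, put into $\mathcal Z$ its reports during $[0,t]$ and its last report before $0$. Batched diffusion on $G_n$ can be coupled with the limit model so that, with probability tending to one, the two agree on:*

- *the balls of radius $r$ and the family $\mathcal Z$;*
- *the target's timestamps up to time $t$;*
- *for each nonempty $P\subsetneq\mathcal Z$, the number of background transactions known exactly on $P$.*

(Proof in Section A.3)

Call a background transaction **rare** if no reference node reports it by time $t$. With many reference nodes, a rare transaction seen near the source usually has a single seed. It then behaves as it would on a tree, which gives the following result.

**Theorem 4.2.** *Fix $d\ge5$ and $\theta\ge1$, and let $R\to\infty$ as $n\to\infty$. On $G_n$,*
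$$\liminf_{n\to\infty}P^*\ge1-\frac3{d-4}.$$

(Proof in Section A.4)

### 4.2 The Last-Batch Estimator

Insisting on single seeds discards most of the traffic. Our second estimator is much more economical.

The last flush of the source before time $0$ passes on many of the same rare transactions as the flushes that carry the target. Those transactions therefore also appear in a branch that the target has not yet entered. The source is the node where this branch joins the target's own spread.

> **Protocol 2 (Last-batch estimator).** Put $\ell=\log d$, $\;e^{\alpha t}=(d/\theta)\ell^5$, $\;m=\lceil(d/\theta)\ell^8\rceil$ and $r=\lceil4\ell\rceil$.
>
> 1. Let $A$ be the set of nodes that report the target by time $t$.
> 2. Choose $m$ reference nodes. Let $J$ be the set of rare transactions that every node of $A$ reports by time $t$.
> 3. Score each node $b\notin A$ within distance $2r$ of $A$ by the number of members of $J$ that it reports by time $t$.
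> 4. Take a node of highest score, and output the node of the hull of $A$ closest to it.
>
> Ties and empty sets are handled arbitrarily.

**Theorem 4.3.** *Let $\theta$ and $R$ depend on $d$, with $1\le\theta=o(d)$ and $R\theta\ge d^2\log^{16}d$. On $G_n$, the output $\hat v$ of Protocol 2 satisfies*
$$\lim_{d\to\infty}\liminf_{n\to\infty}\mathbb P(\hat v=v^*)=1.$$

(Proof in Section A.5)

The scale has a simple heuristic explanation. A transaction multiplies by a factor of about $d/\theta$ before it produces a report. It can therefore be traced only while it is known to less than a fraction $\theta/d$ of the network. The source holds about $(R/d)(\theta/d)$ such transactions.

### 4.3 A Converse for Light Traffic

The next theorem shows that no estimator can exploit substantially less traffic.

**Theorem 4.4.** *Let $d\to\infty$ with $1\le\theta=o(d)$ and $R\theta=o(d^2/\log d)$. For every sequence of finite $d$-regular graphs whose second-largest adjacency eigenvalue is at most $d/2$,*
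$$\limsup P^*\le1-\log2.$$
*On $G_n$, both $\liminf_nP^*$ and $\limsup_nP^*$ tend to $1-\log2$ as $d\to\infty$.*

(Proof in Section A.6)

The proof bounds the chance that one flush affects any background timestamp anywhere in the network. Below the threshold, this chance is so small that the target's first hops can be erased without changing any background timestamp. The adversary can then do no better than guess the root of an unrooted random tree.

## 5. Discussion

### 5.1 Comparison: Independent vs. Batched Delays

Independent and batched delays give each transaction the same law, and hence the same latency. Their anonymity is very different. With independent delays the background is uninformative, so the case $R=0$ of Theorem 4.4 applies and the limiting probability of detection is $1-\log2$. With batching and enough traffic, it is $1$.

Our estimators never use the order within a batch, so sorting or shuffling batches does not affect them. Drawing a separate delay for each transaction on each link does remove the leak.

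### 5.2 Limitations and Open Problems

Like [1], we ignore network latency and give all links the same rate. Bitcoin Core also caps batch sizes [4], and in 2018 it began sharing a timer among inbound peers [5]. On a tree, the source survives Protocol 1 under any schedule that sends whole queues. Our probability bounds, however, are proved only for independent Poisson timers.

The random-graph attacks are asymptotic in $n$, and we have not optimized the exponent $16$. They therefore do not determine the accuracy of an attack on the live network. It remains open to close the logarithmic gap between Theorems 4.3 and 4.4, to treat shared inbound timers, and to analyze a batched version of trickle.

## 6. Related Work

**Bitcoin and Anonymity.** The closest work is [1], which supplies our adversary and the single-message baseline. Dandelion and Dandelion++ [9, 10] redesign the broadcast. They consider joint decoding of many transactions, and they deliberately send different transactions along common paths in a preliminary phase. Empirical attacks cluster or classify transactions by their announcements [11, 12], and the differential privacy of a single gossip message is studied in [13, 14]. We know of no earlier theoretical analysis of what unrelated transactions reveal through shared diffusion timers.

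**Rumor Source Detection.** Shah and Zaman [7, 8] introduced rumor centrality and obtained the constant $1-\log2$ for snapshots. Our converse ends by reducing to their problem. Several independent spreads from the *same* source are known to improve detection [15, 16]. In our setting the source sends only once, and the additional information comes from other users.

**Techniques.** Batched diffusion is Harris's graphical construction [17], and $\preceq$ is a causal order in the sense of Lamport [18]. Proposition 4.1 is a many-message version of the known description of epidemics on random graphs through forward and backward branching processes [19, 20].

## 7. Conclusion

The anonymity of a flooding protocol is not determined by the law of a single message. In our model, sharing timers among transactions raises the optimal probability of detection on large, high-degree random regular graphs from $1-\log2$ to $1$. For $\theta=o(d)$, the change occurs at a total traffic rate of $d^2/\theta$, up to logarithmic factors. Anonymity guarantees for a relay protocol should therefore be proved for the joint law of all its traffic.

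## Appendix A. Proofs

We write w.h.p. for "with probability tending to one", and $\partial S$ for the set of links leaving a node set $S$. We use two standard facts. If a $d$-regular graph has second-largest eigenvalue $\lambda_2$, then
$$|\partial S|\ge(d-\lambda_2)\,|S|\,(n-|S|)/n.\tag{2}$$
For $G_n$, we have $\lambda_2\le2\sqrt{d-1}+o(1)$ w.h.p. [22].

### A.1 Persistence of Gaps

Fix a node $x$ of the tree, a branch of $x$, and an interval $(a,b]$. For each node $u$ in the branch, we define an interval $I_u$ in one of two ways.

- *Forward gap.* Place two messages at $x$. The early one may use all flushes after time $a$, and the late one only flushes after time $b$. Then $I_u$ is the interval between their arrival times at $u$.
- *Backward gap.* Here $I_u$ is the set of times $s$ such that a message created at $(u,s)$ first reaches $x$ during $(a,b]$.

Reversing time and all links exchanges the two definitions. If $I_u$ is empty, so are all the intervals beyond $u$. The gap *survives* in the branch if infinitely many $I_u$ are nonempty. Enlarging $(a,b]$ preserves survival.

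**Lemma A.1.** *Let $\kappa=(d-2)/(d-1)$.*

1. *A gap with $b-a=\lambda$ fails to survive in a given branch with probability at most $e^{-\kappa\lambda}$.*
2. *Almost surely, every surviving forward gap has a node $u$ that reports during $I_u$. If $\rho>0$, then almost surely every surviving backward gap has a node $u$ that creates a background transaction and then reports it, both during $I_u$.*

*Proof.* For part 1, it suffices to treat forward gaps. Let $w$ be the neighbor of $x$ in the branch. Let $q_j(\lambda)$ be the probability that all intervals in the branch at distance $j$ from $x$ are empty, with $q_0=0$.

If the first flush $x\to w$ after $a$ occurs at $a+s$ with $s\le\lambda$, then $|I_w|=\lambda-s+E$ for an independent $E\sim\mathrm{Exp}(1)$. Thus
$$q_{j+1}(\lambda)=e^{-\lambda}+\int_0^\lambda e^{-s}\,\mathbb E\big[q_j(\lambda-s+E)^{d-1}\big]\,ds.$$
Suppose $q_j(\lambda)\le e^{-\kappa\lambda}$ for all $\lambda>0$. Since $(d-1)\kappa=\alpha\ge1$ and $\mathbb Ee^{-\alpha E}=1/(d-1)$,
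$$q_{j+1}(\lambda)\le e^{-\lambda}+\frac1{d-1}\int_0^\lambda e^{-s-\alpha(\lambda-s)}ds\le e^{-\lambda}\Big(1+\frac\lambda{d-1}\Big)\le e^{-\kappa\lambda}.$$
Letting $j\to\infty$ proves part 1.

For part 2, a gap depends on $(a,b]$ only through the first link's flushes in that interval. We may therefore fix rational $a$ and $b$.

In the forward case, let $\mathcal F_j$ record all flushes, reports and creations at distance less than $j$ from $x$. Let it also record the flushes into each node at distance $j$, up to the end of its parent's interval. Given $\mathcal F_j$, a nonempty interval at distance $j$ extends past its parent's interval by a fresh $\mathrm{Exp}(1)$ length. So, on survival, the desired event has conditional probability at least a fixed $c>0$ for every $j$. By Lévy's zero–one law, it occurs almost surely on survival. The backward case is the same with time reversed. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

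**The source survives.** If $v^*$ knows $i$ at time $0$, then $i$ is known wherever the target is, and $i$ never trails. So suppose that $v^*$ learns $i$ after time $0$. Every route that carries $i$ through $v^*$ also carries the target. Hence $i$ can lead only in the branch of $v^*$ that contains its origin, and the hull of those nodes avoids $v^*$.

**Other nodes are eliminated.** Root the tree at $v^*$, and fix $v$ at distance $k\ge1$. Define four times in turn.

- $\sigma>0$ is the first time at which $v^*$ reports, or at which the forward gap $(0,\sigma]$ at $v^*$ survives in a branch not containing $v$.
- $L$ is the latest time with $(v,L)\preceq(v^*,\sigma)$.
- $\iota>L$ is the first time at which the backward gap $(L,\iota]$ at $v$ survives in the branch of some child $c$ of $v$.
- $\psi>\iota$ is the first time at which $v$ reports, or at which the forward gap $(\iota,\psi]$ at $v$ survives in the branch of a child other than $c$.

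Suppose $\psi<X_v$. By Lemma A.1(2), some transaction $i$ is created and reported in the branch of $c$ by time $\iota$, and first reaches $v$ during $(L,\iota]$. This transaction has three properties.

1. It leads in the branch of $c$, because $\iota<X_v$.
2. It leads at $v$ or in another child's branch, by the definition of $\psi$ and Lemma A.1(2).
3. It reaches $v^*$ after $\sigma$, so it trails somewhere, by the definition of $\sigma$ and Lemma A.1(2).

Hence $v$ is eliminated.

Each of $\sigma$, $L$, $(\iota,c)$, $\psi$ and $X_v$ is determined by the earlier ones and a new, disjoint family of Poisson processes. These families are, respectively:

- the reports of $v^*$ and the outward flushes in its other branches;
- the inward flushes on the path from $v$ to $v^*$;
- the inward flushes below $v$;
- the reports of $v$ and the outward flushes below $v$;
- the outward flushes on the path.

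In particular, $X_v$ and $\sigma-L$ are independent $\mathrm{Gamma}(k,1)$ variables, independent of $\sigma$. Given these two variables, each of $\sigma$, $\iota-L$ and $\psi-\iota$ is stochastically dominated by $\mathrm{Exp}(\alpha)$, conditionally on the preceding ones. Indeed, Lemma A.1(1) gives the rates $\theta+\alpha$, $\alpha$ and $\theta+\alpha-\kappa$, all of which are at least $\alpha$.

The inequality $X_v\le\psi$ is equivalent to
$$X_v+(\sigma-L)\le\sigma+(\iota-L)+(\psi-\iota).$$
Its probability is therefore at most the probability that a rate-one Poisson process has $2k$ arrivals before an independent rate-$\alpha$ process has three. With $p=1/(d-1)$ and $q=1-p$, this is
$$p^{2k}\big(1+2kq+k(2k+1)q^2\big).\tag{3}$$
Let $Y$ count the nodes $v\ne v^*$ with $X_v\le\psi$. There are $d(d-1)^{k-1}$ nodes at distance $k$, so
$$\mathbb EY\le dp\cdot\frac{6p+p^2}{q}=\frac{d(6d-5)}{(d-1)^2(d-2)}<\frac6{d-4}.$$
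Protocol 1 succeeds with probability at least $\mathbb E[1/(1+Y)]\ge1-\mathbb EY/2$.

**Upper bound.** For an edge $uw$, consider the outgoing flushes and the reports of $u$ and $w$ after time $0$. Let $E_{uw}$ be the event that the first two of these are $u\to w$ and $w\to u$, in either order. It has probability $1/(2(d+\theta)^2)$.

On $E_{uw}$, the sources $u$ and $w$ produce identical observations, so any estimator errs for at least one of them. The two cases have equal weight, by the uniform prior on a finite graph and by symmetry on the tree. For a fixed source $u$, the $d$ events $E_{uw}$ are disjoint. The error probability is thus at least $d/(4(d+\theta)^2)$. ∎

**Proof of Corollary 3.2.** Redefine $\psi$ as the first report of $v$ after $\iota$. If $\psi<X_v$, then $i$ leads at $v$ itself. The bound (3) now holds with $p=1/(1+\beta)$. Hence
$$\mathbb EY\le\sum_{k\ge1}(k+1)(2k+1)(d/\beta^2)^k=O(d/\beta^2).\qquad∎$$

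### A.3 Proof of Proposition 4.1

Given the graph, flushes and reports, the counts are independent Poisson variables in both models. It is therefore enough to couple the local data so that the means converge in probability.

For nonempty $Z\subseteq\mathcal Z$, let $\nu(Z)$ be the mean number of transactions known somewhere on $\mathcal Z$ but nowhere on $Z$. These quantities determine all the required means by inclusion–exclusion. In the limit model, Frullani's integral gives
$$\nu(Z)=\frac R\alpha\int_0^\infty\big(e^{-\xi M(Z)}-e^{-\xi M(\mathcal Z)}\big)\frac{d\xi}\xi=\frac R\alpha\log\frac{M(\mathcal Z)}{M(Z)}.\tag{4}$$
On $G_n$ we have $\nu(Z)=R\,(U(Z)-U(\mathcal Z))$. Here $U(Z)$ is the average, over all nodes, of the value of $s$ at which the node enters $B_Z(s)$.

Since $G_n$ is locally a tree, we can couple the models so that, for each fixed $s$, the balls, the target's spread up to time $t$, and all the sets $B_Z(s)$ agree w.h.p.

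Fix $Z$ and take $s$ large. With probability close to one, $B_Z(s)$ then consists of $c\le m+1$ subtrees, one containing each ball that $Z$ meets. Put $k=|B_Z(s)|$. We will show that, for small $\varepsilon>0$ and $n\to\infty$,
$$U(Z)=s+\frac1\alpha\log\frac{\varepsilon n}k+c_\varepsilon+O_{\mathbb P}(\varepsilon+k^{-1/2})+o_{\mathbb P}(1),\tag{5}$$
where $c_\varepsilon$ is deterministic and does not depend on $Z$. Subtract (5) for $\mathcal Z$ from (5) for $Z$, and let $s\to\infty$ and $\varepsilon\to0$. Since $e^{-\alpha s}k\to M(Z)$, this yields (4).

We prove (5) in the configuration model. That model is simple with probability bounded below, so the estimate transfers to $G_n$.

Call the nodes of $B_Z$ infected, and call their unpaired half-edges active. Each active half-edge rings at rate one and is then paired with a uniformly chosen unpaired half-edge. After $j$ further pairings, the number of active half-edges is
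$$A_j=A_0+\alpha j-dK_j,\qquad A_0=\alpha k+2c,$$
where $K_j$ counts pairings between two active half-edges. Given the pairings, the holding times are independent exponentials with rates $A_j$.

*Initial phase, $j\le\varepsilon n$.* Each step increases $K_j$ with conditional probability $O((k+j)/n)=O(\varepsilon)$. Hence $\mathbb EK_j=O((k+j)^2/n)$. A Chernoff bound also gives $K_j\le(k+j)/6$ for all these $j$, except with probability $O(e^{-k})$.

On that event $A_j\ge(A_0+\alpha j)/2$, so
$$0\le\sum_j\Big(\frac1{A_j}-\frac1{A_0+\alpha j}\Big)\le\sum_j\frac{2dK_j}{(A_0+\alpha j)^2}=O_{\mathbb P}(\varepsilon).$$
The total holding time has conditional variance $\sum_jA_j^{-2}=O(1/k)$. The phase therefore lasts $\alpha^{-1}\log(\varepsilon n/k)+O_{\mathbb P}(\varepsilon+k^{-1/2})$. Moving the infections of this phase to its end changes $U(Z)$ by $O_{\mathbb P}(n^{-1}\sum_j(k+j)/A_j)=O_{\mathbb P}(\varepsilon)$.

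*Middle phase, $\varepsilon n\le j\le(1-\varepsilon)dn/2$.* Put $x=1-2j/(dn)$. A given uninfected node is hit at step $j$ with probability $(1+o(1))/(nx)$. By the differential equation method [21], the number of uninfected nodes is $nx^{d/2}+o_{\mathbb P}(n)$, uniformly in $j$.

Thus $A_j/n=d(x-x^{d/2})+o_{\mathbb P}(1)$, which is bounded away from zero. The infection times, measured from the start of this phase, therefore have a deterministic limiting distribution. This gives the term $c_\varepsilon$.

*Final phase.* At most $\varepsilon n$ nodes remain w.h.p. When $i$ remain, the next infection has rate $\Omega(i)$ by (2). Their total additional waiting time thus has expectation $O(\varepsilon n)$. This proves (5). ∎

**Counting rare transactions.** We record a formula for the next two proofs. Let $y_v$ be the last report of $v$ before time $t$, and put $M_O=\sum_{j=1}^mM(y_{o_j})$. A transaction is rare exactly when it has no seed in $C(\{y_{o_1},\dots,y_{o_m}\})$.

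Let $C_1,\dots,C_j$ be sets of patterns in the tree of $v^*$. Given the flushes and reports, the mean number of rare transactions that have $j$ distinct seeds, one in each $C_i$, is at most
$$\frac R\alpha\int_0^\infty e^{-\xi M_O}\prod_{i=1}^j\big(\xi\mu(C_i)\big)\frac{d\xi}\xi=\Lambda\,\frac{(j-1)!\prod_i\mu(C_i)}{M_O^{\,j-1}},\qquad\Lambda=\frac R{\alpha M_O}.\tag{6}$$

Every pattern of positive mass is the pattern of some point $(x,-s)$ with $s$ arbitrarily large. We may therefore reason about a seed as a message created at a single node in the distant past.

### A.4 Proof of Theorem 4.2

Fix $\varepsilon>0$. By monotonicity in $R$ and Proposition 4.1, it suffices to achieve $1-3/(d-4)-3\varepsilon$ in the limit model, with finite $R$, $m$, radius and time.

First, almost surely every surviving backward gap has a node $u$ and a report time $t'\in I_u$ with the following property: the seeds from beyond $u$ that first reach $u$ during $I_u$, before $t'$, have positive mass.

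To see this, note that the mass that reaches $u$ from beyond by time $s$ has expectation proportional to $e^{\alpha s}$. It therefore increases over a unit interval with positive probability. So the property has conditional probability bounded below in a fresh $\mathrm{Exp}(1)$ piece of $I_u$, and the zero–one argument of Lemma A.1(2) applies.

These seeds can replace the transaction $i$ in Section A.2. Thus, for every $v$ with $\psi<X_v$, there are three reports at which a positive mass of seeds displays the two leads and the trail that eliminate $v$.

Choose $r_0$ so that $v^*$ is within distance $r_0$ of the target's first reporter with probability at least $1-\varepsilon$. Take the nodes within that distance of the first reporter as candidates. Next choose $r$ and $t$ so that, with probability at least $1-\varepsilon$, the first report and all the witnessing reports for these candidates occur within distance $r$ of the first reporter and by time $t$. Run Protocol 1 on the candidates, using only this window and only rare transactions. A lead witnessed before time $0$ is also visible at that node's last report before $0$.

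Let $m=\lceil R^{2/3}\rceil$ and $R\to\infty$. By the law of large numbers, $M_O$ is of order $R^{2/3}$. By (6), the mean number of rare transactions with two or more seeds in the tree of $v^*$ is $O_{\mathbb P}(R/M_O^2)$, which tends to zero.

Let $M_0$ be the total mass of the patterns in that tree. The mean number of rare transactions whose only seed there is a given pattern $P$ equals
$$\frac R\alpha\cdot\frac{\mu(P)}{M_O+M_0},$$
which diverges if $\mu(P)>0$.

So w.h.p. the rare transactions in the window display exactly the patterns of positive mass. The source then survives by Section A.2, and at most $Y$ other candidates do. The probability of detection is at least $\mathbb E[1/(1+Y)]-2\varepsilon-o(1)$, as required. ∎

### A.5 Proof of Theorem 4.3

By Proposition 4.1, applied with a sufficiently large radius, we may work in the limit model and let $d\to\infty$. We add to $\mathcal Z$ the auxiliary points used below.

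Let $f_0<0<f_1$ be the times of the last flush out of $v^*$ before $0$ and the first one after $0$. Let $w_0$ and $w_1$ be their recipients, and put $z_0=(v^*,f_0)$ and $z_1=(v^*,f_1)$. Let $T$ be the target's infection tree at the moment when it has $N=\lceil3\ell\rceil$ nodes. Define $t_0$ by $e^{\alpha t_0}=\ell^2$, and put $k=\lceil\ell\rceil$ and $h=d^{-1/2}$. Note that $dt\le(1+o(1))\ell$.

**Part (a): Typical structure.** The following five statements hold w.h.p.

*(G1) The tree $T$ is complete by time $t_0$ and has at least $k$ leaves. The source has at least two children in $T$, and it does not report during $[0,f_1]$.*

The completion time has mean at most $(1+\log N)/\alpha$ and variance $O(\alpha^{-2})$. The shape of $T$ is within total variation distance $O(N^2/d)$ of a uniform recursive tree. Such a tree has $(1/2+o(1))N$ leaves and diverging root degree w.h.p. [23]. A report before $f_1$ has probability $\theta/(d+\theta)\to0$.

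*(G2) For every leaf $x$ of $T$, the subtree of $G$ rooted at $x$ contains a node $a_x\in A$.*

After $T$ is complete, the number of infected nodes in this subtree dominates a Yule process of rate $\alpha$. At time $t-1/\alpha$, it is therefore below $(d/\theta)\ell$ with probability at most
$$(d/\theta)\,\ell\,e^{1-\alpha(t-t_0)}=e/\ell^2.$$
Otherwise, one of these nodes reports in the remaining time $1/\alpha$, except with probability $e^{-\ell}$. A union bound over the leaves proves the claim.

*(G3) Each edge of $T$, and each edge at $v^*$ that the target crosses by time $t$, carries exactly one flush during $[-h,t]$, counting both directions.*

There are $O(\ell)$ such edges w.h.p. Given the target's spread, each carries an additional flush with probability at most $2(h+t)$.

*(G4) Until time $t$, the target stays within distance $r$ of $v^*$ and does not enter the branch of $w_0$. That branch contains a node $g$, within distance $r$ of $v^*$, with $z_0\preceq y_g$.*

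The expected number of nodes at distance $j$ that a message reaches within time $s$ is at most $(ds)^j/j!$. This tends to zero for $j\ge r-1$ and $ds\le(1+o(1))\ell$. This covers both the target and a message started at $(w_0,f_0)$. A flush $v^*\to w_0$ during $[0,t]$ has probability at most $t$. The estimate in (G2), applied to a message started at $(w_0,f_0)$, produces $g$.

*(G5) For an absolute constant $K$, we have $M(v,s)\le K\ell^2e^{\alpha s}$ for $s\in\{t_0,t\}$ and all $v$ within distance $3r$ of $v^*$. In addition,*
$$M(z_0)\ge2\ell^{-1/2},\quad M(z_1)\le\ell,\quad M(v^*,-h)\le1/d,\quad M_O=(1+o(1))\,\ell^8e^{\alpha t}.$$

The first claim follows from (1) and a union bound over $e^{O(\ell^2)}$ nodes. The next three follow from (1), the monotonicity of $M(v^*,\cdot)$, and the fact that $\alpha f_0$ and $\alpha f_1$ are $O_{\mathbb P}(1)$. Finally, the $m$ terms of $M_O$ are independent. Each has mean $e^{\alpha t}(d/\alpha)\theta/(\theta+\alpha)$ and second moment $O(e^{2\alpha t}\theta/d)$, so Chebyshev's inequality gives the last claim.

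From now on, condition on flushes and reports that satisfy (G1)–(G5). Every score is then a Poisson variable. With $\widehat M=K\ell^2e^{\alpha t}$, we have
$$M(y_v)\le\widehat M,\qquad\delta:=\widehat M/M_O=O(\ell^{-6}),\qquad\Lambda\ge(1-o(1))\ell^3,$$
where the first bound holds for all $v$ within distance $3r$ of $v^*$. This includes every scored node. By (G1) and (G2), $v^*$ lies in the hull of $A$, and $z_1\preceq y_a$ for all $a\in A$.

**Part (b): The node $g$ has a high score.** By (G4), $g$ is scored. Every rare transaction known at $z_0$ belongs to $J$ and is reported by $g$. By (4), the mean score of $g$ is at least
$$\frac R\alpha\log\Big(1+\frac{M(z_0)}{M_O}\Big)\ge\Lambda\ell^{-1/2}.$$

**Part (c): Misleading nodes have low scores.** Call a scored node $b$ *misleading* if its closest node in the hull of $A$ is not $v^*$. Then $b$ lies in a branch of $v^*$ that meets $A$, so (G3) applies to the edge $v^*w$ leading to that branch. Each member of $J$ that $b$ reports falls into one of three classes.

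*Class 1: it has a seed in $C(z_1)\cap C(y_b)$.* If this seed starts in the branch of $w$, it crosses $w\to v^*$ by time $f_1$. By (G3), it does so before $-h$. If it starts elsewhere, it reaches $y_b$ through a flush $v^*\to w$. That flush does not carry the target, because $b\notin A$, so it too occurs before $-h$. In both cases the seed lies in $C(v^*,-h)$. By (6), this class has mean at most $\Lambda/d$.

*Class 2: it has distinct seeds in $C(z_1)$ and $C(y_b)$.* By (6), this class has mean at most $\Lambda\ell\delta$.

*Class 3: it has no seed in $C(z_1)$.* Choose leaves $x_1,\dots,x_k$ of $T$, with $x_1$ in the branch of $w_1$ and $x_2$ outside it. Put $C_j=C(y_{a_{x_j}})$. The transaction has a seed in every $C_j$.

A seed in $C_1\cap C_2$ crosses the edge $v^*w_1$ by time $t$. By (G3), it does so before $-h$ or through the flush at $f_1$, so it lies in $C(z_1)$. Hence the transaction's seeds in $C_1$ and $C_2$ are distinct.

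A seed in $C_j\cap C_{j'}$, with $j\ne j'$, starts outside the subtree of at least one of $x_j$ and $x_{j'}$. It enters that subtree through an edge of $T$, which it must do by time $t_0$ because of (G1) and (G3). It therefore lies in
$$C^\circ=\bigcup_{x\in T}C(x,t_0),\qquad\text{where }\mu(C^\circ)\le NK\ell^4=O(\ell^5).$$

So either the transaction has $k$ distinct seeds in $C_1,\dots,C_k$, or it has a seed in $C^\circ$ and a different seed in $C_1\cup C_2$. By (6), this class has mean at most
$$\Lambda\big[\widehat M(k\delta)^{k-1}+2\delta\,\mu(C^\circ)\big]=O(\Lambda/\ell).$$
Here we used $\widehat M=O(d\ell^7)$, $k\delta=O(\ell^{-5})$ and $k\ge\log d$.

**Part (d): Conclusion.** The score of $g$ exceeds $\lambda=\Lambda\ell^{-1/2}/2$ w.h.p., and $\lambda\ge\ell^{5/2}/3$ for large $d$. Each misleading score has mean $O(\Lambda/\ell)=o(\lambda)$, so it reaches $\lambda$ with probability at most $e^{-\lambda}$. There are only $e^{O(\ell^2)}$ scored nodes. Hence w.h.p. no node of highest score is misleading, and the output is $v^*$. ∎

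### A.6 Proof of Theorem 4.4

Let $\omega$ denote the set of all flushes.

**Lemma A.2.** *Suppose $\lambda_2\le d/2$ and $\theta\le d/2$. Add to $\omega$ one flush, at a fixed time, on a uniformly random directed link. The probability $\pi$ that some background timestamp changes satisfies*
$$\pi\le\frac{2R\theta}{d^2}\Big(1+\log\frac d{2\theta}\Big).$$

*Proof.* For a diffusion started from the set $S$, let $F(S)$ be the expected sum of the infection times of all nodes. Conditioning on the first infection gives
$$\sum_{(u,v)\in\partial S}\big(F(S)-F(S\cup\{v\})\big)=n-|S|.\tag{7}$$

Consider a transaction known exactly on $S$ at the time of the added flush. The flush affects it only if its link $(u,v)$ lies in $\partial S$. Even then, a timestamp changes only if some node reports between its new and old infection times. This has probability at most $\theta(F(S)-F(S\cup\{v\}))$. By (7), the sum over all links of the probability of a change is at most $\min\{|\partial S|,\theta(n-|S|)\}$.

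Now integrate over the age of the transaction. Its infected set passes through one set $S_j$ of each size $j$, and stays there for mean time $1/|\partial S_j|$. Using (2),
$$\pi\le\frac R{nd}\sum_{j=1}^{n-1}\mathbb E\min\Big\{1,\frac{\theta(n-j)}{|\partial S_j|}\Big\}\le\frac R{nd}\int_0^n\min\Big\{1,\frac{2\theta n}{d\,s}\Big\}\,ds.$$
The right side equals the stated bound. ∎

Under the hypotheses of the theorem, $\pi\to0$. We extend this to several neighboring flushes.

Fix $K>0$ and a finite rooted tree $F$. A *random copy* of $F$ maps the root to a uniform node, and each other vertex to a uniform neighbor of its parent's image. It places a flush on each edge, from parent to child, at an independent uniform time in $[0,K/d]$.

**Lemma A.3.** *Adding a random copy of $F$ to $\omega$ changes a background timestamp with probability $O_{K,F}(\sqrt\pi)$.*

*Proof.* Add the edges one at a time, parents first. Consider the step that adds a flush $e$ to a copy $F'$ with $j$ edges. Since $G$ is regular, the link of $e$ is uniform, and $F'$ can be generated by uniform steps outward from the tail of $e$.

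By the multivariate Mecke formula [24], given $e$, the law of $\omega+F'$ has a density with respect to the law of $\omega$. This density is $K^{-j}$ times the number of realizations of $F'$, anchored at the tail of $e$, by distinct flushes of $\omega$ in $[0,K/d]$.

Each node meets $2K$ such flushes on average. So the expected number of connected sets of $i$ flushes that touch the anchor is at most $i!(2K)^i$. A pair of realizations forms such a set with $i\le2j$, and each set arises from $O_j(1)$ pairs. The density therefore has second moment $O_{K,j}(1)$. By the Cauchy–Schwarz inequality, this step changes a timestamp with probability $O_{K,j}(\sqrt\pi)$. ∎

**Erasing the first hops.** Fix $N\ge2$. Let $H$ consist of the source and the first $N-1$ flushes that carry the target to new nodes. Let $t_1<\dots<t_{N-1}=t_H$ be their times, and let $T$ be the unrooted tree that they form.

Let $W$ be the set of pairs (link, time) with time in $[0,t_H]$ at which the link leads from an infected node to an uninfected one. Write $|W|$ for its total length. The history $H$ has density $e^{-|W|}/n$. Given $H$, we have $\omega=\omega^-+H$, where $\omega^-$ is a Poisson process on the complement of $W$.

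Let $D$ be an independent Poisson process on $W$, and put $\omega^\circ=\omega^-+D$. Then $\omega^\circ$ is an unconditioned Poisson process, *independent of $H$*.

The variables $d\,t_H$ and $|D|$ are tight as $d\to\infty$, the latter because $|W|\sim\mathrm{Gamma}(N-1,1)$. Consider the event $\{t_H\le K/d,\ |D|=i\}$, and list $D$ in random order. Take as reference measure the product of the Poisson law, the uniform law of the source, counting measure on links, and Lebesgue measure on times. With respect to this measure, $(\omega^-,H,D)$ has density at most
$$e^{|W|}\cdot e^{-|W|}\cdot e^{-|W|}/i!\le1.$$

Attach each flush of $D$ as a leaf at its tail. Then $H+D$ is a copy of one of boundedly many rooted trees with $N-1+i$ edges. For each such tree, the reference measure on its copies is $K^{N-1+i}$ times the law of a random copy.

Lemma A.3 now shows that $\omega^-$ and $\omega^-+H+D$ give the same background timestamps w.h.p. Timestamps are monotone in the set of flushes, and both $\omega$ and $\omega^\circ$ lie between these two sets. Hence $\omega$ and $\omega^\circ$ give the same background timestamps w.h.p.

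Since $\theta=o(d)$, w.h.p. no node of $T$ reports during $[0,t_H]$. The target's timestamps are then determined by $T$, $t_H$, $\omega^\circ$ and the reports. So w.h.p. the entire observation equals a function of $(T,t_H)$ and of randomness independent of $H$. Up to $o(1)$, therefore, $P^*$ is at most the optimal probability of guessing $v^*$ from $T$ and the times $t_j$.

**Guessing the root.** Setting $t_0=0$, we have
$$|W|=d\sum_{j=1}^{N-1}j\,(t_j-t_{j-1})+O(N^2t_H).$$
Given $T$ and the times, with $t_H\le K/d$, all orders in which $T$ could have grown are thus equally likely up to a factor $1+o(1)$.

The number of growth orders that start from a node is maximized at a *centroid*, which is a node with no branch larger than $N/2$ [7]. Hence $P^*\le\mathbb P(v^*\text{ is a centroid of }T)+o(1)$.

As $d\to\infty$, the rooted shape of $T$ converges to a uniform recursive tree on $N$ nodes. The branch sizes at its root are distributed as the cycle lengths of a uniform permutation of $N-1$ elements [23]. So a branch of size $j>N/2$ occurs with probability $1/j$, and these events are disjoint. Therefore
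$$\limsup P^*\le1-\sum_{N/2<j<N}\frac1j.$$
Letting $N\to\infty$ gives $1-\log2$.

**Random regular graphs.** For large $d$, the graph $G_n$ satisfies $\lambda_2\le d/2$ w.h.p., so the upper bound applies.

For the lower bound, ignore the background and use the reporting centrality estimator of [1] at a fixed time $t$. On the tree, its probability of detection has limit inferior at least
$$C_d=1-d\Big(1-I_{1/2}\big(\tfrac1{d-2},1+\tfrac1{d-2}\big)\Big)$$
as $t\to\infty$, where $I$ is the regularized incomplete beta function [1, Theorem 4.2]. Moreover, $C_d\to1-\log2$ as $d\to\infty$ [8].

At a fixed time, this estimator depends only on the reporting nodes and their hull. The law of these on $G_n$ converges to their law on the tree. Hence $\liminf_nP^*\ge C_d$, which completes the proof. ∎
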